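# Semantic Private Information Retrieval with Decoding Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

In semantic private information retrieval (PIR), messages differ in length and in popularity, yet privacy forces the same download cost on all of them. We ask how soon within that download each message can be decoded. There are $K$ independent messages replicated on $N$ databases, any $T<N$ of which may collude. Each message has its own deadline, fixed in advance, and the download runs to its end whichever message is wanted. For asymptotically long messages, we determine all achievable deadline vectors, allowing nonlinear and interactive schemes. The answer is the earliest-due-date condition of single-machine scheduling, discounted geometrically by $T/N$. Equal deadlines recover the known semantic PIR capacities. We then express the least mean delay as a minimum, over orders of the messages, of an explicit formula. It is attained by at most $K$ runs of classical PIR arranged in a forest. When rate is measured against mean delay, the capacity is never below the classical PIR capacity. It is strictly larger unless all lengths are equal and the popularity tails dominate a geometric sequence. In particular, priors can help even for equal lengths, where we obtain a closed form. Finally, an example shows that random decoding times can beat every mixture of fixed deadlines.

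## 1 Introduction

Private information retrieval [1] lets a user obtain one of $K$ messages from $N$ databases while hiding which one it wants. Sun and Jafar found the capacity for messages of equal length, first without collusion [2] and then when any $T$ databases may collude [3]. With $\rho=T/N$, it is
$$C_{\rm PIR}=(1+\rho+\dots+\rho^{K-1})^{-1}.$$
Vithana, Banawan and Ulukus [4] introduced semantic PIR, in which the messages have lengths $L_1\ge\dots\ge L_K$ and prior probabilities $p_1,\dots,p_K$. The least download is then
$$D^*=L_1+\rho L_2+\dots+\rho^{K-1}L_K, \tag{1}$$
and the capacity is $\mathbb E[L]/D^*$. This was proved in [4] for $T=1$, and by Nomeir, Aytekin and Ulukus [5] for all $T<N$.

The priors do not appear in (1), and a user who wants the shortest message downloads at least as much as the longest. However, privacy does not require that user to *wait* for the whole download. Its device can decode from an initial part of the answers and receive the rest in the background. The databases see no difference. We therefore ask: *which combinations of waiting times are compatible with perfect privacy, and how small can the mean waiting time be?*

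Earlier work treats time in other ways. Timely PIR [6] minimizes the age of information, using a download that is common to all messages. Private streaming [7] decodes successive blocks of a file over unreliable channels. In staircase and adaptive PIR [8], [9], the user decodes from a prefix whose length depends on the number of stragglers, rather than on the desired message. Popularity has been studied in single-server PIR with side information [10], and message-dependent download costs arise when privacy is relaxed [11]. To our knowledge, message-dependent deadlines under full privacy have not been considered.

In this paper, we characterize the deadline region for all $K$, all $T<N$ and all lengths. The results of [4], [5] describe the diagonal of this region. Every point of the region is achieved by running classical PIR on pieces of the messages, one batch of messages after another. Thus neither coding across batches nor interaction helps. We also find the least mean delay, up to a finite minimization over message orders, and we identify the best order when the lengths are equal or shorter messages are more popular. At the formal endpoint $\rho=1$, our formulas become those behind the scheduling rules of Jackson [12] and Smith [13].

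The recursive step of our converse is that of Sun and Jafar [2], [3], [14], applied at a different time for each message. The main work is to prove that the resulting inequalities are sufficient. For this we borrow three ideas: greedy layering by weight [15], the parking procedure of [16], and rounding to a randomly shifted geometric grid, as in [17].

## 2 Problem Formulation

Fix $K\ge2$ and $1\le T<N$. We write
$$[K]=\{1,\dots,K\},\qquad \rho=T/N,\qquad \gamma_m=1+\rho+\dots+\rho^{m-1}.$$
The lengths satisfy $L_1\ge\dots\ge L_K>0$, and we set $L_{K+1}=0$. The desired index $\theta$ equals $k$ with probability $p_k>0$.

At scale $B$, message $W_k$ consists of $\lfloor BL_k\rfloor$ uniform symbols of $\mathbb F_q$. The messages are independent, and each database stores all of them. We write $W$ for all the messages and $W_S$ for those indexed by $S$. Entropies are in $q$-ary units.

One symbol is downloaded in each time slot. Slot $t$ belongs to database $n(t)$, where the sequence $n(\cdot)$ is a fixed, public part of the scheme. The user has private randomness $Z$, independent of $W$. When $\theta=k$, it sends database $n(t)$ a query $Q_t^{[k]}$, which is a function of $k$, $Z$ and the earlier answers. The answer $A_t^{[k]}\in\mathbb F_q$ is a function of $W$ and of the queries that this database has received so far. Queries take no time. A scheme specifies integers $t_1,\dots,t_K$ and always runs for $\max_k t_k$ slots.

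**Correctness:** For each $k$, the user can recover $W_k$ from $Z$ and $A^{[k]}_1,\dots,A^{[k]}_{t_k}$ with error probability at most $\varepsilon$.

**Privacy:** For each set $\mathcal T$ of $T$ databases, the distribution of
$$\Big(W,\ \big(Q^{[k]}_t,A^{[k]}_t\big)_{t:\,n(t)\in\mathcal T}\Big)$$
does not depend on $k$. This covers the entire transcript, including the slots after $t_k$. The databases do not observe the moment of decoding.

A *deadline vector* $d=(d_1,\dots,d_K)$ is *achievable* if there is a sequence of schemes with $B\to\infty$, $\varepsilon\to0$ and $\limsup t_k/B\le d_k$ for all $k$. The least mean delay and the *early-decoding capacity* are
$$\Delta^*=\inf_{d\text{ achievable}}\ \sum_{k}p_kd_k,\qquad C_{\rm e}=\frac{\mathbb E[L]}{\Delta^*},$$
where $\mathbb E[L]=\sum_kp_kL_k$. Thus $C_{\rm e}$ counts the symbols for which the user waits. The total download, in the same units, is at most $\max_kd_k$.

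## 3 Main Results and Discussions

Our first result describes the deadline region.

**Theorem 1.** *A deadline vector $d$ is achievable if and only if every sequence $k_1,\dots,k_m$ of distinct indices satisfies*
$$\sum_{i=1}^m\rho^{i-1}L_{k_i}\ \le\ \sum_{i=1}^m\rho^{i-1}(M_i-M_{i-1}), \tag{2}$$
*where $M_0=0$ and $M_i=\max\{d_{k_1},\dots,d_{k_i}\}$. Every achievable vector is achieved with zero error and without interaction.*

The right side of (2) equals $(1-\rho)\sum_{i<m}\rho^{i-1}M_i+\rho^{m-1}M_m$. It is therefore nondecreasing in each $M_i$, a fact that we use several times.

To state the second result, let $\prec$ be a total order on $[K]$, and define the tail probabilities $P_k=\sum_{j\succeq k}p_j$. For each $\ell$, list the set $[\ell]$ of the $\ell$ longest messages as $s_1\prec\dots\prec s_\ell$, and put
$$v^\ell_{s_j}=\min_{1\le i\le j}\rho^{\,j-i}P_{s_i},\qquad j=1,\dots,\ell. \tag{3}$$
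Then define
$$F_\prec(p)=\sum_{\ell=1}^K(L_\ell-L_{\ell+1})\sum_{k=1}^{\ell}v_k^\ell. \tag{4}$$

**Theorem 2.** *The least mean delay is attained, and $\Delta^*=\min_\prec F_\prec(p)$.*

The third result describes an optimal scheme. A *run* $(S,w)$ applies classical PIR to a fresh piece of length $w$ from each message in the set $S$. It takes time $\gamma_{|S|}w$; see Section 4.1.

Consider a rooted forest on $[K]$ in which the parent $\pi(k)$ of each vertex satisfies $\pi(k)>k$. For a root we set $\pi(k)=K+1$. Let $\Gamma_k$ consist of $k$ and its descendants. A *forest schedule* performs the runs
$$\big(\Gamma_k,\ L_k-L_{\pi(k)}\big),\qquad k\in[K],$$
in a depth-first order, with parents before children. Message $k$ takes part in its own run and in those of its ancestors. These widths add up to $L_k$, so it is complete at the end of its own run.

**Theorem 3.** *Some forest schedule attains $\Delta^*$.*

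We prove achievability and Theorem 3 in Section 4, and the converses in Section 5.

**Remark 1.** If all deadlines equal $D$, the right side of (2) is $D$, and the largest left side is $D^*$. This gives (1). If we formally set $\rho=1$, then (2) becomes $\sum_{k\in S}L_k\le\max_{k\in S}d_k$ for all $S$, which is the feasibility condition for one machine [12]. Likewise, (4) becomes the weighted completion time $\sum_kP_kL_k$ of [13].

Some early decoding is possible without any extra download.

**Corollary 1 (Early decoding at minimum download).** *Among achievable vectors with $\max_kd_k\le D^*$, there is a componentwise smallest one, namely*
$$d_k^*=\sum_{i=1}^K\rho^{i-1}\min\{L_i,L_k\}.$$

**Proof:** Perform the runs $([\ell],L_\ell-L_{\ell+1})$ for $\ell=K,\dots,1$. Message $k$ is complete at time $\sum_{\ell\ge k}\gamma_\ell(L_\ell-L_{\ell+1})=d_k^*$, and $d_1^*=D^*$.

Conversely, apply (2) to the sequence that starts with $k$ and continues with all other indices in increasing order. Its left side is
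$$L_k+\sum_{i<k}\rho^iL_i+\sum_{i>k}\rho^{i-1}L_i=(1-\rho)d_k^*+\rho D^*.$$
Its right side is at most $(1-\rho)d_k+\rho D^*$. Hence $d_k\ge d_k^*$. ∎

For equal lengths, the priors have no effect on the capacity studied in [4]. They can affect $C_{\rm e}$.

**Corollary 2 (Equal lengths).** *If all lengths are equal and $p_1\ge\dots\ge p_K$, then*
$$C_{\rm e}=\Big(\sum_{j=1}^K\ \min_{1\le i\le j}\ \rho^{\,j-i}(p_i+\dots+p_K)\Big)^{-1}. \tag{5}$$

**Proof:** Only $\ell=K$ contributes to (4). This term is nondecreasing in the tail probability at each position. The order of decreasing popularity minimizes all these tails at once. ∎

The ratio $\mathbb E[L]/D^*$ can be arbitrarily small when a long message is unpopular. Early decoding removes this loss from the waiting time.

**Corollary 3 (When semantics give a gain).** *For all lengths and priors, $C_{\rm e}\ge C_{\rm PIR}$. Equality holds if and only if all lengths are equal and, with the priors in decreasing order,*
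$$p_j+\dots+p_K\ge\rho^{\,j-1}\quad\text{for all }j\in[K].$$

**Proof:** In Corollary 1 we have $d_k^*\le\gamma_KL_k$, so $\Delta^*\le\gamma_K\mathbb E[L]$. The inequality is strict for $k=1$ unless all lengths are equal. For equal lengths, the $j$th term in (5) is at most $\rho^{j-1}$, by the choice $i=1$. All terms attain these bounds exactly when the stated condition holds. ∎

**Corollary 4 (Shortest first).** *If $p_1\le\dots\le p_K$, and in particular for uniform priors, the order $K\prec\dots\prec1$ attains the minimum in Theorem 2.*

**Proof:** Suppose that $d$ is achievable, $i<j$ and $d_i<d_j$. Let $d'$ be $d$ with these two entries exchanged. We check (2) for $d'$ and a sequence $\sigma$.

If $i$ occurs in $\sigma$ and $j$ does not precede it, every prefix maximum is at least as large under $d'$ as under $d$. So (2) still holds. Otherwise, interchange the labels $i$ and $j$ in $\sigma$ to obtain $\sigma'$. The right side for $(\sigma,d')$ equals that for $(\sigma',d)$. The left side is no larger, because $L_j\le L_i$.

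Thus $d'$ is achievable, and its mean delay is no larger because $p_i\le p_j$. Repeated exchanges give an optimal vector with $d_K\le\dots\le d_1$. Lemma 3 below then gives $\Delta^*\ge F_\prec(p)$ for the stated order. ∎

**Remark 2.** For $K=2$, evaluating both orders gives
$$\Delta^*=\mathbb E[L]+\min\{\,p_1L_2,\ p_2L_1,\ \rho L_2\,\}.$$
The three terms correspond to sending the short message first, sending the long message first, and starting with a joint run.

**Remark 3.** The total download can be given a price $\beta\ge0$. The minimum of $\sum_kp_kd_k+\beta\max_kd_k$ is given by Theorem 2 with every $P_k$ replaced by $P_k+\beta$. To see this, add $\beta$ to the weight of the last message of each order in Lemmas 2 and 3.

The assumption that deadlines are fixed in advance cannot be dropped. The next result shows that random decoding times can go beyond even the convex hull of the region.

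**Proposition 1.** *Let $N=K=2$, $T=1$ and $L_1=L_2=4$. Every achievable deadline vector has $d_1+d_2\ge12$. If the decoding time may depend on $Z$, a private zero-error scheme has expected decoding times $11/2$ and $6$.*

**Proof:** Inequality (2), with the earlier deadline listed first, gives $4+2\le(d_1+d_2)/2$.

For the scheme, permute the symbols of each message privately, uniformly and independently. Call the results $a_1,\dots,a_4$ and $b_1,\dots,b_4$. Toss a private fair coin and use the following table.

| $\theta$ | Coin | Database 1 (slots 1, 3, 5, 7) | Database 2 (slots 2, 4, 6) | Decoded at |
|---|---|---|---|---|
| 1 | heads | $a_1,\ a_2,\ b_1,\ 0$ | $a_3,\ a_4,\ b_1$ | 4 |
| 1 | tails | $a_1+b_1,\ a_2+b_2,\ b_3,\ a_2$ | $a_3+b_2,\ a_4+b_3,\ b_1$ | 7 |
| 2 | heads | $a_1,\ a_2,\ b_4,\ 0$ | $a_1+b_1,\ a_2+b_2,\ b_3$ | 6 |
| 2 | tails | $a_1+b_1,\ a_2+b_2,\ b_3,\ a_2$ | $a_1,\ a_2,\ b_4$ | 6 |

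Each row decodes by successive subtraction. For either value of $\theta$, a given database sees the same two query patterns, each with probability $1/2$ and with uniformly permuted indices. Hence the scheme is private. Replacing symbols by blocks of $B$ symbols gives the scheme at scale $B$. ∎

## 4 Achievability Proof

We first describe a family of schemes and verify their privacy. We then select one scheme for each order and prior. Finally, we show that the family reaches every vector satisfying (2).

### 4.1 Batch Schedules

We use the following result of [3]. Over every sufficiently large finite field, there is a zero-error, non-interactive, $T$-private scheme for $m$ messages of $N^m$ symbols each. It always downloads $\gamma_mN^m$ symbols, equally many from each database. By grouping symbols into elements of an extension field, we may use it over $\mathbb F_q$.

To perform a run $(S,w)$, take the next $\lceil wB\rceil$ symbols of each message in $S$, padding with zeros as needed. Apply the scheme of [3] repeatedly to these $|S|$ pieces. The user requests the piece of $W_\theta$ if $\theta\in S$, and otherwise requests that of a fixed member of $S$. The run takes $\gamma_{|S|}wB+O(1)$ slots.

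A *cover* is a family of widths $w_S\ge0$, indexed by the nonempty sets $S\subseteq[K]$, such that $\sum_{S\ni k}w_S=L_k$ for all $k$. Given an order $\prec$, the *leader* of $S$ is its first element, denoted by $\operatorname{lead}(S)$. Perform the runs $(S,w_S)$ in the order of their leaders. Runs with the same leader may be performed in any fixed order. Define
$$c_k(w)=\sum_{S:\ \operatorname{lead}(S)\preceq k}\gamma_{|S|}w_S. \tag{6}$$

**Lemma 1.** *For every order and every cover, the vector $c(w)$ is achievable.*

**Proof:** Every run containing $k$ has its leader at or before $k$. So all of $W_k$ is recovered by slot $c_k(w)B+O(1)$.

The list of runs does not depend on $\theta$. Each application of the basic scheme uses independent randomness, and its queries to any $T$ databases have the same distribution for every request. The queries are independent of $W$, and the answers are determined by the queries and $W$. Hence the scheme is private. ∎

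The databases can be polled in rotation. These schemes therefore also work over $N$ parallel links of equal speed, with all times divided by $N$.

### 4.2 The Layered Scheme and Its Mean Delay

Fix an order $\prec$ and positive weights $p_k$, which need not sum to one. We construct a cover as follows.

1. **Layers:** Layer $\ell$ consists of a piece of width $L_\ell-L_{\ell+1}$ from each message in $[\ell]$.

2. **Values:** List $[\ell]$ as $s_1\prec\dots\prec s_\ell$. Compute (3) by the equivalent recursion
$$v^\ell_{s_1}=P_{s_1},\qquad v^\ell_{s_j}=\min\{P_{s_j},\ \rho\,v^\ell_{s_{j-1}}\}. \tag{7}$$

3. **Batches:** Cut this list into consecutive batches, starting a new batch at each $k$ with $v_k^\ell=P_k$. We say that such a $k$ *leads* in layer $\ell$, and that the other messages *follow*.

4. **Widths:** For each batch $S$ of layer $\ell$, add $L_\ell-L_{\ell+1}$ to $w_S$.

Message $k$ lies in exactly one batch of each layer $\ell\ge k$, so this is a cover.

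**Lemma 2.** *This cover satisfies $\sum_kp_kc_k(w)=F_\prec(p)$.*

**Proof:** Exchanging the order of summation in (6) gives
$$\sum_kp_kc_k(w)=\sum_SP_{\operatorname{lead}(S)}\,\gamma_{|S|}\,w_S.$$
Within a batch $S$ with leader $i$, the values in (7) are $P_i,\rho P_i,\dots,\rho^{|S|-1}P_i$. Their sum is $P_i\gamma_{|S|}$. Summing over batches and layers gives (4). ∎

Lemmas 1 and 2 prove that $\Delta^*\le\min_\prec F_\prec(p)$.

### 4.3 Achievability of the Whole Region

The next lemma is the central step. It shows that the inequalities (2) alone force the mean delay of the layered scheme.

**Lemma 3.** *Suppose that $d$ satisfies all inequalities (2) and is nondecreasing along $\prec$. Then $\sum_kp_kd_k\ge F_\prec(p)$ for all positive weights $p$.*

**Proof:** Let $\delta_k\ge0$ be $d_k$ minus the deadline of its predecessor in $\prec$, with $\delta_k=d_k$ for the first message. Then $\sum_kp_kd_k=\sum_kP_k\delta_k$. We prove
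$$\sum_{\ell=1}^K(L_\ell-L_{\ell+1})\sum_{k\le\ell}v_k^\ell\ \le\ \sum_kP_k\delta_k \tag{8}$$
for all positive numbers $P_k$ that are nonincreasing along $\prec$, with $v$ defined by (3). Write $P_k=\rho^{z_k}$, so that $z_k$ is nondecreasing along $\prec$. In Steps 1 and 2, we assume that every $z_k$ is an integer.

*Step 1: Assigning positions.* Process the messages from longest to shortest, that is, in the order $1,\dots,K$. Give message $k$ the smallest integer position $x_k\ge z_k$ that is not yet occupied.

Consider the moment when messages $1,\dots,\ell$ have been placed. Let $y_1<\dots<y_\ell$ be the occupied positions, and list these messages as $s_1\prec\dots\prec s_\ell$. Fix $j$, and let $i\le j$ be the least index for which $y_i,\dots,y_j$ are consecutive integers.

Position $y_i-1$ is empty. Each of the $\ell-i+1$ messages at positions $y_i,\dots,y_\ell$ therefore has $z_k\ge y_i$, since otherwise it would have been placed at or before $y_i-1$. As $z_{s_i}$ is the $i$th smallest of the $\ell$ exponents, it follows that $z_{s_i}\ge y_i$. Hence
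$$\rho^{y_j}=\rho^{\,j-i}\rho^{y_i}\ge\rho^{\,j-i}P_{s_i}\ge v^\ell_{s_j}.$$
Summing over $j$ gives $\sum_{k\le\ell}\rho^{x_k}\ge\sum_{k\le\ell}v^\ell_k$. Multiplying by $L_\ell-L_{\ell+1}\ge0$ and summing over $\ell$, we obtain
$$\sum_{\ell}(L_\ell-L_{\ell+1})\sum_{k\le\ell}v_k^\ell\ \le\ \sum_k\rho^{x_k}L_k. \tag{9}$$

*Step 2: Applying (2).* List all messages as $k_1,\dots,k_K$ by increasing position, and let $M_i$ be the prefix maxima of their deadlines. By (2), every partial sum of the sequence
$$\rho^{i-1}(M_i-M_{i-1}-L_{k_i}),\qquad i=1,\dots,K,$$
is nonnegative. The positions are distinct integers, so the positive multipliers $\rho^{x_{k_i}-i+1}$ are nonincreasing in $i$. Summation by parts now gives
$$\sum_k\rho^{x_k}L_k\ \le\ \sum_{i=1}^K\rho^{x_{k_i}}(M_i-M_{i-1}). \tag{10}$$

For $0\le t<M_K$, define $\phi(t)=\max\{P_k:d_k>t\}$. On $[d_k-\delta_k,d_k)$ we have $\phi=P_k$, so
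$$\int_0^{M_K}\phi(t)\,dt=\sum_kP_k\delta_k.$$
If $M_{i-1}\le t<M_i$, then $d_{k_i}=M_i>t$, and so $\phi(t)\ge P_{k_i}\ge\rho^{x_{k_i}}$. The right side of (10) is therefore at most this integral. Together with (9), this proves (8) for integer exponents.

*Step 3: Real exponents.* For $u\in[0,1)$, apply the integer case to the numbers $\rho^{\lfloor z_k+u\rfloor}$, which are still nonincreasing along $\prec$. Each original value in (3) has the form
$$v^\ell_{s_j}=\rho^{\zeta},\qquad \zeta=\max_{i\le j}\,(z_{s_i}+j-i).$$
The map $z\mapsto\lfloor z+u\rfloor$ commutes with maxima and with adding integers. So the corresponding value after rounding is exactly $\rho^{\lfloor\zeta+u\rfloor}$.

For every real $z$, the fractional part of $z+u$ is uniform on $[0,1)$ when $u$ is. Hence
$$\int_0^1\rho^{-u}\rho^{\lfloor z+u\rfloor}\,du=\kappa\,\rho^z,\qquad \kappa=\int_0^1\rho^{-x}\,dx.$$
Multiply the rounded version of (8) by $\rho^{-u}$ and integrate over $u$. Every term on both sides becomes $\kappa$ times its original value. Dividing by $\kappa$ proves (8). ∎

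**Proof of achievability in Theorem 1:** Let $d$ satisfy (2), and choose an order along which it is nondecreasing. The covers form a compact polytope, and $c(w)$ is linear in $w$. So
$$\mathcal C=\{c(w):w\text{ is a cover}\}+\mathbb R_{\ge0}^K$$
is closed and convex. By Lemma 1, all its points are achievable.

If $d\notin\mathcal C$, a separating hyperplane gives weights $p\ge0$ with
$$\sum_kp_kd_k<\min_w\sum_kp_kc_k(w).$$
By compactness, the strict inequality survives a small perturbation that makes every weight positive. Lemma 2 then gives $\sum_kp_kd_k<F_\prec(p)$, which contradicts Lemma 3. Hence $d\in\mathcal C$. ∎

### 4.4 Reduction to $K$ Runs

We now prove Theorem 3. We use Theorem 2, whose converse in Section 5 does not depend on this subsection.

There are finitely many forest schedules. Their mean delays and $\min_\prec F_\prec(p)$ are continuous in the lengths. We may therefore assume that $L_1>\dots>L_K$. Take an optimal order and its layered scheme. We need two observations.

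(a) For fixed $k$, the value $v_k^\ell$ is nonincreasing in $\ell$. Indeed, adding a message can only add candidates to the minimum in (3) or increase their exponents. So a message that leads in some layer also leads in every layer of smaller index that contains it.

(b) Suppose that $s$ follows in layer $\ell$, and let $s'$ be its predecessor there. Then every $j$ with $s'\prec j\preceq s$ follows in every layer $\ell'\ge\ell$ that contains it. This is because
$$v_j^{\ell'}\le\rho v_{s'}^{\ell'}\le\rho v_{s'}^{\ell}<P_s\le P_j.$$

We claim that message $\ell$ leads in layer $\ell$. Otherwise, let $i$ be the leader of its batch, so that $i<\ell$ and $i\prec\ell$. By (b), every batch containing $\ell$, in any layer, has its leader at or before $i$. By (a), message $i$ leads a batch in layer $i$. That batch has positive width and does not contain $\ell$. Perform it last among the runs led by $i$. Then message $\ell$ is complete strictly before $c_i(w)\le c_\ell(w)$, and every other message $k$ is still complete by $c_k(w)$. The mean delay is now below $F_\prec(p)=\Delta^*$, a contradiction.

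Next, compare layers $\ell-1$ and $\ell$. By the claim and (b), message $\ell$ is not inserted inside an existing batch. The batches before it are unchanged. If layer $\ell$ has a leader after $\ell$, let $s$ be the first one. By (a), it also leads in layer $\ell-1$, and (7) gives identical batches from $s$ onward. Thus the only change is that $\ell$ forms a new batch, which absorbs zero or more consecutive old batches immediately after it. Make $\ell$ the parent of their leaders.

By induction, each batch consists of its leader and that leader's descendants. Each set $\Gamma_k$ is an interval of $\prec$ that starts with $k$, so $\prec$ is a depth-first order. The batch led by $k$ is $\Gamma_k$, and it occurs in exactly the layers $k,\dots,\pi(k)-1$. Its total width is $L_k-L_{\pi(k)}$. Hence the layered scheme is a forest schedule. ∎

### 4.5 Examples

**Example 1: $N=3$, $T=1$, three messages of length $1$.** Let $p=(0.8,0.1,0.1)$. The tails are $(1,\frac15,\frac1{10})$, and (7) gives the values $(1,\frac15,\frac1{15})$. The optimal scheme downloads $W_1$ in the clear and then runs PIR on $W_2$ and $W_3$. Its deadlines are $(1,\frac73,\frac73)$. Thus $C_{\rm e}=\frac{15}{19}$, whereas $C_{\rm PIR}=\frac9{13}$.

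**Example 2: $N=3$, $T=1$, lengths $(400,300,100)$.** These are the lengths in Example 4 of the arXiv version of [4]. Let $p=(0.75,0.15,0.10)$. To one decimal place, the six orders give the following values.

| Order | 3,1,2 | 3,2,1 | 1,3,2 | 1,2,3 | 2,3,1 | 2,1,3 |
|---|---|---|---|---|---|---|
| $F_\prec(p)$ | 444.4 | 459.4 | 463.3 | 483.3 | 486.1 | 495.0 |

The best order is not obtained by sorting the lengths, the popularities or their ratios. Its forest has root $3$ with children $1$ and $2$, and its runs are
$$(\{1,2,3\},100),\qquad(\{1\},300),\qquad(\{2\},200).$$
The deadlines are $(4000,5800,1300)/9$, and $\Delta^*=4000/9$. Hence $C_{\rm e}\approx0.799$, whereas $\mathbb E[L]/D^*\approx0.695$. The total download rises from $4600/9$ to $5800/9$. If no increase is allowed, Corollary 1 gives a mean delay of about $459.4$.

## 5 Converse Proof

Fix a scheme. For a set $\mathcal T$ of $T$ databases containing $n(t)$, let $Y^{[k]}_{\mathcal T,t}$ be its view just before the answer in slot $t$. This view consists of its queries in slots up to $t$ and its answers in slots before $t$. For $S\subseteq[K]$, define
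$$e_t(S)=\binom{N-1}{T-1}^{-1}\sum_{\mathcal T\ni n(t)}H\big(A_t^{[k]}\mid Y^{[k]}_{\mathcal T,t},W_S\big),\qquad h_t(S)=\sum_{s\le t}e_s(S).$$
By privacy, these quantities do not depend on $k$. Each answer is one symbol, so
$$0\le h_t(S)-h_s(S)\le t-s\qquad\text{for }s\le t. \tag{11}$$

**Lemma 4.** *If $k\notin S$ and $t\ge t_k$, then*
$$h_t(S)\ \ge\ BL_k+\rho\,h_t(S\cup\{k\})-o(B).$$

**Proof:** We drop the superscript $[k]$ and write $A_{1:t}$ for the first $t$ answers. For $U\subseteq[K]$, put $J(U)=H(A_{1:t}\mid Z,W_U)$. We first show that
$$\rho\,h_t(U)\le J(U)\le h_t(U). \tag{12}$$

Each view $Y_{\mathcal T,s}$ is a function of $(Z,A_{1:s-1})$. Hence $H(A_s\mid A_{1:s-1},Z,W_U)\le e_s(U)$, and the chain rule gives the upper bound.

For the lower bound, note that the answers are determined by $(W,Z)$ and that $Z$ is independent of $W$. So $J(U)=I(W;A_{1:t},Z\mid W_U)$. The transcript of $\mathcal T$ through slot $t$ is a function of $(A_{1:t},Z)$. Expand its mutual information with $W$ in time order, and discard the nonnegative terms that come from queries. This gives
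$$J(U)\ \ge\sum_{s\le t:\ n(s)\in\mathcal T}I(W;A_s\mid Y_{\mathcal T,s},W_U)\ =\sum_{s\le t:\ n(s)\in\mathcal T}H(A_s\mid Y_{\mathcal T,s},W_U).$$
The equality holds because $A_s$ is determined by $W$ and $Y_{\mathcal T,s}$. A uniformly chosen $\mathcal T$ contains $n(s)$ with probability $\rho$, so averaging over $\mathcal T$ completes the proof of (12).

Finally, the chain rule and Fano's inequality give
$$J(S)=I(W_k;A_{1:t}\mid Z,W_S)+J(S\cup\{k\})\ \ge\ BL_k-o(B)+J(S\cup\{k\}).$$
Applying (12) to both sides proves the lemma. ∎

**Converse of Theorem 1:** Let $k_1,\dots,k_m$ be distinct. Put
$$S_i=\{k_1,\dots,k_i\},\qquad \tau_i=\max\{t_{k_1},\dots,t_{k_i}\},\qquad \eta_i=h_{\tau_i}(S_i),$$
with $S_0=\emptyset$ and $\tau_0=\eta_0=0$. Lemma 4 and (11) give
$$BL_{k_i}+\rho\,\eta_i-o(B)\ \le\ h_{\tau_i}(S_{i-1})\ \le\ \eta_{i-1}+\tau_i-\tau_{i-1}.$$
Multiply by $\rho^{i-1}$ and sum over $i$. The terms in $\eta$ telescope, leaving $\rho^m\eta_m\ge0$ on the left. Therefore
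$$B\sum_{i=1}^m\rho^{i-1}L_{k_i}-o(B)\ \le\ \sum_{i=1}^m\rho^{i-1}(\tau_i-\tau_{i-1}).$$
The right side is nondecreasing in each $\tau_i$, and $\limsup\tau_i/B\le M_i$. Dividing by $B$ and taking the limit gives (2). ∎

**Converse of Theorem 2:** An achievable $d$ satisfies (2) and is nondecreasing along some order $\prec$. Lemma 3 gives $\sum_kp_kd_k\ge F_\prec(p)$ for that order. ∎

## 6 Conclusion and Discussion

Privacy makes the download cost the same for every message, but it allows the waiting times to differ. For long messages, replicated databases with $T$-collusion, and deadlines fixed in advance, the possible waiting times are exactly those satisfying (2). The least mean delay is attained by a forest of at most $K$ classical PIR runs. Under this criterion, unequal lengths always give a rate above the classical capacity, and sufficiently skewed priors do so even for equal lengths.

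Two questions remain open. First, Theorem 2 requires a minimization over orders. Corollaries 2 and 4 identify the best order in two cases, but we do not know whether it can be found in polynomial time in general. Second, Proposition 1 shows that random decoding times give a further gain. We have not determined the best expected delays in that model, even for two messages and two databases.
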